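# Data-driven smooth tests match any test of a simple hypothesis against bounded alternatives, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A data-driven smooth test searches a penalised list of finite-dimensional models, and rejects the null density $f_0$ when one of them fits much better. We show that this recipe can imitate every other one. Given any sequence of tests of $f=f_0$, there is a list of log-linear models whose split-sample estimated likelihood ratio test holds its level at every sample size, and which detects with $O(n\log^8 n)$ observations each alternative with bounded $f/f_0$ that the given tests detect with $n$. No smoothness is assumed, and the sample space is arbitrary.

In the normal limit experiment the same holds for Bonferroni-calibrated maxima of ordinary $\chi^2$ statistics, with a loss of $O(\log^8 m)$ in dimension $m$. For these tests a loss of order $\log m/\log\log m$ cannot be avoided. The list depends on the tests being matched, and we prove its existence without giving an efficient construction.

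KEY WORDS: *convexity, estimated likelihood ratio, goodness of fit, log-linear expansions, minimax testing, model selection, smooth tests*

## 1. Background, motivation and summary

Suppose that independent observations have density $f$, and that the hypothesis $f=f_0$ is to be tested. Neyman (1937) embedded $f_0$ in a log-linear family and tested inside that family. Ledwina (1994) let the data choose its dimension. Claeskens and Hjort (2004) viewed such procedures as estimates of the Neyman–Pearson ratio, and allowed general lists of candidate models. They found that the list matters greatly: a nested search can miss alternatives that a wider search finds. They also related the local problem to that of observing

$$V=b+Z, \tag{1.1}$$

where $Z$ has independent standard normal coordinates, and testing $b=0$.

This raises a question about the method as a whole. If the list and the penalties may be chosen freely, what remains out of reach? No single test is good in all directions (Janssen, 2000), so the list must be allowed to depend on the alternatives of interest. But a competing test could exploit high-order interactions or combinatorial patterns, and there is no evident reason why selecting a linear space should capture these.

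Aggregated $\chi^2$ tests are known to attain optimal or nearly optimal rates over smoothness classes; see Spokoiny (1996), Baraud, Huet and Laurent (2003) and Fromont and Laurent (2006). Other alternatives have largely been treated case by case, as in Ingster and Suslina (2003) and Addario-Berry, Broutin, Devroye and Lugosi (2010).

The closest general results are recent. Abdalla, Paouris and Vershynin (2026) bound the detection radius of an arbitrary set in (1.1) from below by a second moment functional, minimised over priors. They match the bound under regularity conditions, and leave a geometric description of the functional open. Zheng and Wang (2026) prove that the bound is always sharp up to a constant, using the likelihood ratio of an optimising prior. Neither paper shows that a prescribed kind of test statistic is always adequate.

We prove that selection among linear models is always adequate, up to a power of a logarithm. Every detectable set in (1.1) is covered by a weighted list of subspaces, in the sense that each of its points has a large projection on one of them. The same is true for classes of densities with bounded $f/f_0$. This also gives a geometric formula for the minimax sample size of any such class, up to logarithmic factors.

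Section 2 describes the tests and states the results. Section 3 contains the main argument, that a prior which escapes every quadratic statistic is nearly undetectable. Section 4 turns this into a list, and Section 5 returns to densities. Section 6 shows that a logarithmic loss is necessary, and Section 7 offers some comments. Two matrix lemmas are proved in the Appendix.

Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line; subscripts indicate dependence. The Euclidean norm of a vector, matrix or array is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Kullback–Leibler divergence is written KL.

## 2. Lists of models and their tests

*2.1. Lists.* A *list* in a Hilbert space is a finite or countable family of subspaces $S$, with repetitions allowed. Each has a finite dimension $d_S\ge1$ and a weight $x_S\ge1$, and

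$$\sum_S \exp(-x_S)\le1. \tag{2.1}$$

Write $\Pi_S$ for the orthogonal projection on $S$, and put

$$R(d,x)=(dx)^{1/2}+x.$$

This is the order of the noncentrality that a $\chi^2_d$ test needs at level $e^{-x}$. Note that $R(d,tx)\le tR(d,x)$ for $t\ge1$.

*2.2. The normal limit experiment.* Consider (1.1) with $m\le\infty$ coordinates and $|b|<\infty$. The smooth test belonging to a list rejects when

$$\sup_S\bigl\{|\Pi_SV|^2-d_S-4R(d_S,\,x_S+\log(1/\alpha))\bigr\}>0. \tag{2.2}$$

Its level is at most $\alpha$, by (2.1) and the inequality of Laurent and Massart (2000),

$$\Pr\{\chi^2_d\ge d+2R(d,y)\}\le e^{-y}. \tag{2.3}$$

THEOREM 1. *Let $\phi$ be any test in the experiment (1.1), and let $0<\Delta<1$. There is a list, finite if $m$ is finite, such that for every $b$ with $\mathrm E_b\phi\ge \mathrm E_0\phi+\Delta$ some model in the list satisfies*

$$|\Pi_Sb|^2\ge c_\Delta\,\frac{R(d_S,x_S)}{L(b)},\qquad L(b)=\log^8\{2+\min(m,|b|^2)\}. \tag{2.4}$$

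*For each such $b$, and $0<\alpha,\beta<1$, the test (2.2) has power at least $1-\beta$ at $t^{1/2}b$ whenever $t\ge C_{\alpha,\beta,\Delta}L(b)$.*

Multiplying $b$ by $t^{1/2}$ corresponds to multiplying the sample size by $t$.

*2.3. Estimated likelihood ratios.* Let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ refer to $L^2(f_0)$, and consider lists in the subspace of functions with mean zero. Give each model a shrinkage factor $\tau_S\in(0,1]$.

With $2N$ observations, use the first half to compute $\bar\psi_j=N^{-1}\sum_{i\le N}\psi_j(X_i)$ for an orthonormal basis $\psi_1,\ldots,\psi_{d_S}$ of $S$. Form the log-linear density estimate

$$\widehat f_S\propto f_0\exp\Bigl\{\Bigl[\tau_S\sum_j\bar\psi_j\psi_j\Bigr]\Bigr\},$$

where $[u]$ is $u$ truncated to the interval from $-1$ to $1$. Reject when

$$e^{-x_S}\Lambda_S\ge1/\alpha\ \text{ for some }S,\qquad\text{where }\Lambda_S=\prod_{i=N+1}^{2N}\frac{\widehat f_S(X_i)}{f_0(X_i)}. \tag{2.5}$$

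Since $\mathrm E_0\Lambda_S=1$, the level is at most $\alpha$ for every $N$. This use of sample splitting follows Wasserman, Ramdas and Balakrishnan (2020). Below, $h=f/f_0-1$.

THEOREM 2. *For each $n\ge1$, let $\phi_n$ be any test based on $n$ observations. There is one list, with shrinkage factors, for which the following holds for all integers $n\ge1$ and $M\ge2$. If*

$$f\le Mf_0\quad\text{and}\quad \mathrm E_f\phi_n\ge \mathrm E_0\phi_n+1/M, \tag{2.6}$$

*then some model in the list satisfies*

$$n\|\Pi_Sh\|_0^2\ge c\,\frac{R(d_S,x_S)}{M^4\log^8(nM)}, \tag{2.7}$$

*and the test (2.5) has power at least $1-1/M$ at $f$ whenever*

$$N\ge CM^8\log(e/\alpha)\,n\log^8(nM).$$

For a class $\mathcal F$ of alternatives, let $n^*$ be the smallest sample size at which some test of level $0.1$ has power at least $0.9$ throughout $\mathcal F$. Define also

$$n^\circ=\inf_{\text{lists}}\ \sup_{f\in\mathcal F}\ \inf_S\ \frac{R(d_S,x_S)}{\|\Pi_Sh\|_0^2}.$$

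COROLLARY. *If $\mathcal F$ is a nonempty class of densities with $f\le Mf_0$, and $n^*$ is finite, then*

$$c_Mn^*\le n^\circ\le C_Mn^*\log^8(2n^*).$$

## 3. Signals that escape every model

*3.1. A convex measure of detectability.* A *signal* is a finitely supported random vector $\theta$ in a finite-dimensional Euclidean space. Gaussian noise is always taken independent of the signals. Let $D(\theta)$ be the KL divergence of the law of $\theta+Z$ from that of $Z$. The corresponding log-likelihood ratio

$$F_\theta(v)=\log \mathrm E\exp\{\langle\theta,v\rangle-\tfrac12|\theta|^2\}$$

is convex, and its derivatives of each positive order are bounded. Its gradient and Hessian are the posterior mean and covariance of $\theta$ given $\theta+Z=v$.

We repeatedly use the entropy inequality

$$\mathrm E_Qg\le \mathrm{KL}(Q,P)+\log \mathrm E_Pe^g. \tag{3.1}$$

With $g$ linear, it shows that a law with mean $a$ has divergence at least $\frac12|a|^2$ from the standard normal.

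LEMMA 1. *For signals on a common probability space:*

*(i) $D$ is convex, and $D(\theta)-D(\widetilde\theta)\le \mathrm E\langle\theta-\widetilde\theta,\nabla F_\theta(\theta+Z)\rangle$.*

*(ii) $\frac12\mathrm E|\mathrm E(\xi\mid\theta+Z)|^2\le D(\theta\oplus\xi)$, where $\oplus$ denotes concatenation.*

*(iii) $D(\theta)\le\frac12\mathrm E|\theta|^2$, and $D(\theta)\le\log \mathrm E\exp\langle\theta,\theta'\rangle$ with $\theta'$ an independent copy of $\theta$.*

PROOF. By (3.1), $D(\widetilde\theta)\ge \mathrm EF_\theta(\widetilde\theta+Z)$, with equality at $\widetilde\theta=\theta$. Convexity of $F_\theta$ gives both parts of (i). For (ii), use the chain rule and apply the bound by the squared mean to the conditional law of the second block. The first part of (iii) is convexity of KL under mixing. The second is Jensen's inequality, since the likelihood ratio has null second moment $\mathrm E\exp\langle\theta,\theta'\rangle$. ■

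Part (i) is a quantitative relative of the convexity of acceptance regions in Birnbaum (1955). It implies $D(a\theta)\le aD(\theta)$ for $0\le a\le1$. Also, $D$ is unchanged by linear isometric embeddings.

*3.2. Two consequences of positivity.* Let $\ell\ge2$ be an integer. The next two lemmas have no dependence on dimension. Their proofs are in the Appendix.

LEMMA 2. *Let $G$ be a smooth convex function whose derivatives of each positive order are bounded, with $\operatorname{tr}\nabla^2G\le2^\ell$. Then*

$$|\mathrm E\nabla^3G(Z)|\le C\ell^{5/2}\{1+|\mathrm E\nabla^2G(Z)|\}. \tag{3.2}$$

*Moreover, if $W$ is standard Brownian motion and $g_t=\mathrm E\{\nabla G(W_1)\mid W_t\}$, then*

$$\mathrm E|g_t-g_0|^2\le3t\{1+|\mathrm E\nabla^2G(Z)|^2\}\quad\text{for }0\le t\le c\ell^{-5}. \tag{3.3}$$

LEMMA 3. *Let the signal $\xi$ take values in the positive semidefinite matrices with trace at most $2^\ell$. Suppose that*

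$$\Pr\{\langle B,\xi\rangle\ge u\}\le\exp(1-u^2/4)\quad\text{for all }|B|\le1,\ u\ge0. \tag{3.4}$$

*Then $D(\xi/\omega)\le1$, where $\omega=C\ell^{3/2}$.*

*3.3. The main inequality.* Let $\mathcal H_\ell$ be the class of signals with $|\theta|^2\le2^\ell$ and

$$\log \mathrm E\exp(\theta^{\rm t}B\theta)\le1+|B|^2\quad\text{for all }0\preceq B\preceq I. \tag{3.5}$$

This condition concerns quadratic forms only, but it limits the power of all tests.

THEOREM 3. *Every $\theta\in\mathcal H_\ell$ has $D(c\ell^{-3}\theta)\le1$.*

PROOF. We replace $\theta$ by an averaged posterior mean. This roughly halves its mean squared length and preserves (3.5). The work lies in showing that it changes $D$ very little.

*Step 1: a shorter signal.* Let $\mu=\nabla F_\theta$ and $\Sigma=\nabla^2F_\theta$. With $Y=\theta+Z$, define

$$\widetilde\theta=\mathrm E\{\mu(Y)\mid\theta\},\qquad \xi=\mathrm E\{\Sigma(Y)\mid\theta\}.$$

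Draw $\theta^*$ from the posterior given $Y$, conditionally independently of $\theta$. It has the same law as $\theta$, and $\widetilde\theta=\mathrm E(\theta^*\mid\theta)$. Jensen's inequality gives $\widetilde\theta\in\mathcal H_\ell$.

Apply (3.1) and (3.5) to the posterior, with $B$ the projection on $\mu(Y)$. This bounds $|\mu(Y)|^2$ by $2$ plus the divergence of the posterior from the prior. The mean of that divergence is the mutual information of $\theta$ and $Y$, namely $\frac12\mathrm E|\theta|^2-D(\theta)$. Hence

$$\mathrm E|\widetilde\theta|^2\le2+\tfrac12\mathrm E|\theta|^2. \tag{3.6}$$

*Step 2: the covariance is itself hard to detect.* Gaussian integration by parts gives $\mathrm E\{\mu(Y)Z^{\rm t}\mid\theta\}=\xi$. By Bessel's inequality,

$$\mathrm E(\theta^*\theta^{*\rm t}\mid\theta)=\xi+\mathrm E\{\mu(Y)\mu(Y)^{\rm t}\mid\theta\}\succeq\xi+\xi^2.$$

Condition on an event determined by $\theta$, of probability $e^{-x}$, and let $H$ be the conditional mean of $\xi$. The conditional law of $\theta^*$ has divergence at most $x$ from the prior. Its second moment matrix dominates $H+H^2$. Using $B=\frac12H(I+H)^{-1}$ in (3.1) and (3.5) gives

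$$\tfrac12|H|^2\le x+1+\tfrac14|H|^2.$$

Thus $|H|^2\le4(x+1)$. Applied to the event in (3.4), this proves (3.4). Since $\xi\succeq0$ and $\operatorname{tr}\xi\le2^\ell$, Lemma 3 gives

$$D(\xi/\omega)\le1. \tag{3.7}$$

*Step 3: comparing the signals.* Put $\delta=1/\ell$ and $\kappa=(1-\delta)^{-3/2}$. We claim that, for $0<\varepsilon\le c\ell^{-3}$,

$$D(\varepsilon\theta)\le D(\varepsilon\widetilde\theta)+C\varepsilon^2\ell^{7/2}\{1+D(\kappa\varepsilon\theta)\}. \tag{3.8}$$

Let $t=\varepsilon^2/\delta$, which lies in the range of (3.3). Take a Brownian motion $W$ and an independent standard normal $Z_0$, and set

$$Y=\theta+W_1,\qquad V_0=\varepsilon\theta+(1-\delta)^{1/2}Z_0,\qquad V=V_0+(\delta/\varepsilon)W_t.$$

The noise $V-\varepsilon\theta$ is standard normal, and has covariance $\varepsilon I$ with $W_1$. So $V-\varepsilon Y$ is independent of $(\theta,Y)$, and $\mathrm E(\theta\mid Y,V)=\mu(Y)$. With $U=\nabla F_{\varepsilon\theta}(V)=\mathrm E(\varepsilon\theta\mid V)$, Lemma 1(i) now gives

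$$D(\varepsilon\theta)-D(\varepsilon\widetilde\theta)\le\varepsilon\,\mathrm E\langle\mu(Y)-\widetilde\theta,U\rangle.$$

For fixed $V_0$, the function $G(z)=\mathrm E\{F_\theta(\theta+z)\mid V_0\}$ satisfies the conditions of Lemma 2. Since $W$ is independent of $(\theta,V_0)$,

$$\mathrm E\{\mu(Y)-\widetilde\theta\mid V_0,W_t\}=g_t-g_0,$$

and the Gaussian mean of $\nabla^2G$ is $\mathrm E(\xi\mid V_0)$. Now $U$ is a function of $(V_0,W_t)$. Cauchy–Schwarz and (3.3) therefore yield

$$D(\varepsilon\theta)-D(\varepsilon\widetilde\theta)\le\varepsilon(3t)^{1/2}\bigl\{1+\mathrm E|\mathrm E(\xi\mid V_0)|^2\bigr\}^{1/2}(\mathrm E|U|^2)^{1/2}. \tag{3.9}$$

Lemma 1(ii) controls both expectations. First,

$$\tfrac12\delta\,\mathrm E|U|^2\le D(\varepsilon\theta\oplus\delta^{1/2}\varepsilon\theta)=D((1+\delta)^{1/2}\varepsilon\theta)\le D(\kappa\varepsilon\theta).$$

Secondly, by convexity and (3.7),

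$$\frac{\delta^2}{2\omega^2}\mathrm E|\mathrm E(\xi\mid V_0)|^2\le D\Bigl(\frac{\varepsilon\theta}{(1-\delta)^{1/2}}\oplus\frac{\delta\xi}{\omega}\Bigr)\le(1-\delta)D(\kappa\varepsilon\theta)+\delta.$$

So (3.9) is at most $C\varepsilon^2\omega\delta^{-2}\{1+D(\kappa\varepsilon\theta)\}$, which proves (3.8).

*Step 4: iteration.* Let $\bar D(\varepsilon)=\sup\{D(\varepsilon\theta):\theta\in\mathcal H_\ell\}$, which is at most $\varepsilon^22^\ell$. Apply the map $\theta\mapsto\widetilde\theta$ a total of $\ell$ times. By (3.6), the last signal has mean squared length at most $5$. Summing (3.8) gives

$$\bar D(\varepsilon)\le\tfrac52\varepsilon^2+C\varepsilon^2\ell^{9/2}\{1+\bar D(\kappa\varepsilon)\}\le\tfrac14\{1+\bar D(\kappa\varepsilon)\}$$

for $\varepsilon\le\varepsilon_1=c\ell^{-3}$, if $c$ is small enough. Using this inequality $\ell$ times,

$$\bar D(\kappa^{-\ell}\varepsilon_1)\le\tfrac13+4^{-\ell}2^\ell\le1.$$

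Since $\kappa^\ell\le8$, the theorem follows. ■

## 4. From priors to lists

Theorem 3 implies that every detectable prior, slightly amplified, is exposed by some subspace. Duality turns this into a random cover, which we then make deterministic.

LEMMA 4. *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $2^{-\ell/2}\le\eta\le1$. Let $\Theta$ be a subset of the ball $|b|^2\le2^\ell$ in a Euclidean space, such that $D(\theta)>\eta$ for every signal with values in $\Theta$. Then there is a finite list, with $\sum e^{-x_S}\le2^{-5\ell}$, in which every $b\in\Theta$ has a model satisfying*

$$|\Pi_Sb|^2\ge c\eta^2\ell^{-8}R(d_S,x_S).$$

PROOF. *Step 1: one prior.* Put $k=3\ell$. Consider a signal $\zeta$ with $|\zeta|^2\le2^k$ and

$$\Pr\{|\Pi_S\zeta|^2\ge R(d_S,x)\}\le e^{-x} \tag{4.1}$$

for all nonzero subspaces $S$ and all integers $x\ge1$. For $0<\tau\le1$ we have $\tau R(d,x)\le\frac12\tau^2d+\frac32x$. Hence

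$$\mathrm E\exp\bigl\{\tfrac13\tau|\Pi_S\zeta|^2-\tfrac16\tau^2d_S\bigr\}\le\sum_{x\ge0}e^{(x+1)/2-x}\le e^{3/2}.$$

Given $0\preceq B\preceq I$, let $P_i$ project on its eigenvalues above $2^{-i}$. Then

$$B\preceq2^{-k}I+\sum_{i=1}^k2^{-i}P_i,\qquad\sum_{i=1}^k4^{-i}\operatorname{tr}P_i\le\tfrac43|B|^2.$$

Hölder's inequality gives $\log \mathrm E\exp\{\zeta^{\rm t}B\zeta/(3k)\}\le2+|B|^2$. By Jensen's inequality, $\zeta/(6k)^{1/2}\in\mathcal H_k$. Theorem 3 then gives $D(\zeta/K_0^{1/2})\le1$ with $K_0=C\ell^7$.

Choose $\ell_0$ so that $K_0\le2^\ell$, and put $K=K_0/\eta^2\le2^{2\ell}$. If $\theta$ takes values in $\Theta$, then $\zeta=K^{1/2}\theta$ must violate (4.1). Otherwise we would have $D(\theta)\le\eta D(\theta/\eta)\le\eta$.

*Step 2: a random cover.* Choose a finite net $\Theta_0\subset\Theta$, so fine that replacing a point of $\Theta$ by its nearest net point changes every $K|\Pi_Sb|^2$ by at most $\frac12$. Consider the game in which one player chooses $b\in\Theta_0$ and the other chooses $(S,x)$, with payoff

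$$e^x\,I\{K|\Pi_Sb|^2\ge R(d_S,x)\}.$$

A nonzero payoff requires $x\le2^{3\ell}$ and $d_S\le2^{6\ell}$. We restrict to these pairs, and there are then only finitely many distinct payoff vectors.

By Step 1 and the minimax theorem, some distribution of $(S,x)$ has expected payoff at least $1$ at every $b\in\Theta_0$. Let $\nu_x$ be the conditional law of $S$ given $x$. Every $b\in\Theta_0$ has an $x$ for which

$$\nu_x\{K|\Pi_Sb|^2\ge R(d_S,x)\}\ge e^{-x}. \tag{4.2}$$

*Step 3: a deterministic cover.* Fix $x$, and draw $J_x=\lceil5\cdot2^{12\ell}e^{2x}\rceil$ subspaces $S_i$ independently from $\nu_x$. The function

$$\chi_S(b)=\min\bigl\{1,\ (K|\Pi_Sb|^2-R(d_S,x)+1)_+\bigr\}$$

is a $1$-Lipschitz function of $\langle\Pi_S,Kbb^{\rm t}\rangle$. Such transformations of the summands do not increase the expected supremum of a sum with independent random signs $\sigma_i$ (Ledoux and Talagrand, 1991, Chapter 4). Together with symmetrisation, this gives

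$$\mathrm E\sup_{b\in\Theta_0}\Bigl\{\mathrm E\chi_S(b)-\frac1{J_x}\sum_i\chi_{S_i}(b)\Bigr\}\le\frac{2^{3\ell+1}}{J_x}\mathrm E\Bigl|\sum_i\sigma_i\Pi_{S_i}\Bigr|\le\frac{2^{6\ell+1}}{J_x^{1/2}}<e^{-x}.$$

Fix a realisation for which the supremum is below $e^{-x}$. Each net point satisfying (4.2) then has $\chi_{S_i}(b)>0$ for some $i$.

Collect these subspaces over all $x$. Since $R\ge2$, every $b\in\Theta$ has one with

$$K|\Pi_Sb|^2\ge R(d_S,x)-\tfrac32\ge\tfrac14R(d_S,x).$$

Give the subspaces drawn from $\nu_x$ the weight $x_S=3x+12\ell+2$. Then $\sum e^{-x_S}\le(2/e)^{12\ell}\le2^{-5\ell}$, and $R(d_S,x_S)\le17\ell R(d_S,x)$. This proves the lemma. ■

PROOF OF THEOREM 1. Put $\eta=\Delta^2/4$, and let $\ell_1$ be the smallest $\ell$ allowed in Lemma 4. For $\ell\ge\ell_1$, consider the vectors with $|b|^2\le2^\ell$ and $\mathrm E_b\phi\ge \mathrm E_0\phi+\Delta$.

Their likelihood ratios are uniformly bounded in the null $L^2$ norm. If $m=\infty$, we may therefore replace $\phi$ by its null conditional expectation given finitely many coordinates, and retain a gap of $\Delta/2$ for all these vectors. We then work in those coordinates.

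In either case, Pinsker's inequality gives $D(\theta)\ge\Delta^2/2>\eta$ for each signal in this set, and Lemma 4 supplies a list. Take the union over $\ell$. For finite $m$, stop when $2^\ell\ge m$, and add $\mathbb R^m$ with weight $1$ to handle $|b|^2>m$. The union satisfies (2.1) and (2.4).

At the alternative $t^{1/2}b$, the statistic $|\Pi_SV|^2$ has mean $d_S+a$ and variance $2d_S+4a$, where $a=t|\Pi_Sb|^2$. By Chebyshev's inequality, (2.2) has power at least $1-\beta$ once $a\ge24\beta^{-1}\log(e/\alpha)R(d_S,x_S)$. ■

## 5. Testing a density

Two further facts are needed. A prior that is detectable from a sample is detectable in normal noise, and a large projection gives power to (2.5). The first uses the tensorisation argument for less noisy channels; see Polyanskiy and Wu (2017).

LEMMA 5. *Let the sample space be finite, and give $f=f_0(1+h)$ a finitely supported prior. The marginal law of $n$ observations has KL divergence at most $D((2n)^{1/2}h)$ from the null law, with $h$ regarded as a signal in $L^2(f_0)$.*

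PROOF. Replace the observations one at a time by normal vectors $2^{1/2}h+Z_i$. Given the other $n-1$ variables, let $\bar h$ be the posterior mean of $h$. The conditional divergence of an original observation from its null law is at most the $\chi^2$ divergence $\|\bar h\|_0^2$. That of its replacement is at least $\frac12\|2^{1/2}\bar h\|_0^2$.

The null law is a product, so by the chain rule no replacement decreases the total divergence. At the end, the sum of the normal vectors is sufficient. ■

LEMMA 6. *Let $f\le Mf_0$ with $M\ge2$, and let $\tau_S=\min\{1,(x_S/d_S)^{1/2}\}/(18M^2)$. If*

$$N\|\Pi_Sh\|_0^2\ge CM^4\log(e/\alpha)R(d_S,x_S),$$

*then $e^{-x_S}\Lambda_S\ge1/\alpha$ with probability at least $1-1/M$ under $f$.*

PROOF. Drop the subscript $S$. Put $a=N\|\Pi h\|_0^2$, $g=\tau\sum_j\bar\psi_j\psi_j$ and $Q=MN\|g\|_0^2$.

We have $e^u\le1+u+u^2$ for $|u|\le1$, and $|u-[u]|\le u^2/4$ for all $u$. Also $|h|\le M$ pointwise. Hence

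$$\int f\log(\widehat f/f_0)\ge\langle h,[g]\rangle_0-\|g\|_0^2\ge\langle h,g\rangle_0-M\|g\|_0^2.$$

Given the first half of the data, $\log\Lambda$ thus has mean at least $N\langle h,g\rangle_0-Q$, and variance at most $Q$.

The variable $N\langle h,g\rangle_0=\tau\sum_{i\le N}(\Pi h)(X_i)$ has mean $\tau a$ and variance at most $\tau^2Ma$. Furthermore $\mathrm EQ\le M\tau^2(a+Md)$. By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/(3M)$:

$$\begin{aligned}N\langle h,g\rangle_0&\ge\tau\{a-(3M^2a)^{1/2}\},\\ Q&\le3M^2\tau^2(a+Md),\\ \log\Lambda&\ge N\langle h,g\rangle_0-Q-(3MQ)^{1/2}.\end{aligned}$$

When all three hold, the choice of $\tau$ gives

$$\log\Lambda\ge\tfrac12\tau a-\tfrac32Q-3M^2\ge\tfrac14\tau a-x-3M^2.$$

Since $x\ge1$ and $x/\tau\le18M^2R(d,x)$, this is at least $x+\log(1/\alpha)$ under the stated condition. ■

PROOF OF THEOREM 2. Fix $(n,M)$. There is a finite partition of the sample space, and a test $\phi'$ using only the cell labels, with $\mathrm E_0|\phi_n-\phi'|\le\frac14M^{-n-1}$. Each $f$ satisfying (2.6) then has $\mathrm E_f\phi'-\mathrm E_0\phi'\ge1/(2M)$.

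Let $h'$ be the null conditional mean of $h$ given the cell, and let $\Theta$ consist of the vectors $(2n)^{1/2}h'$. They lie in the finite-dimensional space of centred functions constant on cells, and have squared norm at most $2nM$. By Pinsker's inequality and Lemma 5, each signal in $\Theta$ has $D(\theta)\ge1/(2M^2)$.

Apply Lemma 4 with $\eta=1/(4M^2)$ and $\ell=\max\{\ell_0,\lceil\log_2(16nM^4)\rceil\}$. The resulting models have $\Pi_Sh=\Pi_Sh'$, so (2.7) holds. Give them the shrinkage factors of Lemma 6, which yields the power statement.

Finally, the sum of $2^{-5\ell}$ over all $(n,M)$ is below $1$. The union of these lists is therefore a list. ■

PROOF OF THE COROLLARY. We may take $M$ to be an integer with $M\ge10$. The upper bound follows from (2.7). Lemma 6 gives $n^*\le2+C_Mn^\circ$, and $n^\circ\ge2/M$ because $\|h\|_0^2\le M$. ■

## 6. A logarithmic loss is necessary

The factor $L(b)$ in Theorem 1 cannot be replaced by a constant, or by any power of $\log m$ below the first. The example lies near the transition between sparse and dense signals, whose detection rate is known from Baraud (2002) and Collier, Comminges and Tsybakov (2017).

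PROPOSITION. *Fix $0<\alpha<\frac14$. For all large $m$ there is a set $\Theta\subset\mathbb R^m$ on which some test of level $\alpha$ has power at least $1-\alpha$, and which has the following property. For every list and every $0<t\le c\log m/\log\log m$, the test (2.2) has power at most $4\alpha$ at $t^{1/2}b$ for some $b\in\Theta$.*

PROOF. Put $k=m^{1/2}/\log m$ and $u=(6\log\log m)^{1/2}$. Let $\Theta$ consist of the vectors in $\{0,\pm u\}^m$ with at least $k$ nonzero coordinates.

Count the coordinates with $|V_j|>u$. Under the null hypothesis each is counted with probability $p_0\le(\log m)^{-3}$, so the variance of the count is $o(k^2)$. With $\lceil k\rceil$ nonzero coordinates, its mean rises by at least $k(\frac12-p_0)$ and its variance is still $o(k^2)$. More nonzero coordinates make it stochastically larger. Rejecting above $mp_0+k/4$ thus has errors tending to zero.

Now let the $b_j$ be independent and symmetric, equal to $\pm u$ with total probability $p=2k/m$, and otherwise zero. Then $\Pr(b\in\Theta)\to1$. Put $\zeta=t^{1/2}b$, where $tu^2\le\gamma\log m$ for a small absolute $\gamma$. For large $m$, and every projection $\Pi$ of rank $d$,

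$$\mathrm E\exp\{\zeta_j^2/(2\gamma)\}\le2,\qquad \mathrm E|\Pi\zeta|^2=dptu^2\le2\gamma d^{1/2}.$$

For independent centred coordinates satisfying the first bound, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr\{|\Pi\zeta|^2\ge \mathrm E|\Pi\zeta|^2+v\}\le2\exp\bigl\{-c\min(v^2/(\gamma^2d),\,v/\gamma)\bigr\}.$$

Write $R=R(d,y)$ with $y\ge1$. If $\gamma$ is small enough, $\Pr\{|\Pi\zeta|^2\ge R/8\}\le e^{-y}$. Given $|\Pi\zeta|^2<R/8$, the normal variable $2\langle\Pi\zeta,Z\rangle$ exceeds $R$ with probability at most $e^{-R}\le e^{-y}$. Together with (2.3), this gives

$$\Pr\{|\Pi(\zeta+Z)|^2>d+4R\}\le3e^{-y}.$$

Summing over the list, the average power of (2.2) is at most $3\alpha$. Conditionally on $b\in\Theta$, it is at most $4\alpha$ for large $m$. ■

## 7. Concluding comments

*7.1. The unsplit statistics.* Fix bounded orthonormal functions $\psi_1,\ldots,\psi_m$ with null mean zero, and consider local alternatives proportional to $f_0\exp(n^{-1/2}\sum b_j\psi_j)$. The proof of Lemma 1 in Claeskens and Hjort (2004) shows that the likelihood ratio and score statistics of finitely many submodels converge jointly to the variables $|\Pi_SV|^2$. Theorem 1 therefore applies to their limiting power. Splitting and truncation are used in Theorem 2 to obtain a finite-sample statement for arbitrary subspaces.

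*7.2. The choice of basis.* The models must be allowed to come from different orthonormal systems. The vector $b=am^{-1/2}(1,\ldots,1)$ is detected for a large fixed $a$, but every coordinate subspace has $|\Pi_Sb|^2\le a^2m^{-1/2}R(d_S,x_S)$. With subsets of one prescribed basis, (2.4) can thus fail by a power of $m$.

*7.3. Expectation thresholds.* Lemma 4 says that detectability always has an explanation by a union bound, up to logarithmic factors. It resembles the expectation threshold theorem for random subsets of Frankston, Kahn, Narayanan and Park (2021). The duality in its second step is familiar from that subject.

*7.4. What remains open.* The best exponent of the logarithm in Theorem 1 lies between $1$ and $8$. Composite null hypotheses and unbounded density ratios are not covered. The lists may be exponentially long, and nothing is claimed about the cost of searching them.

## Appendix

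We use two published inequalities. Write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, and let the $Z_i$ be independent standard normals.

(K) The noncommutative Khintchine inequality (Lust-Piquard, 1986; Pisier, 2003, Section 9.8). For $p\ge2$ and matrices $A_i$ of a common size,

$$\Bigl(\mathrm E\Bigl\|\sum Z_iA_i\Bigr\|_{S_p}^p\Bigr)^{1/p}\le Cp^{1/2}\max\bigl\{\|(A_1,A_2,\ldots)\|_{S_p},\ \|(A_1^{\rm t},A_2^{\rm t},\ldots)\|_{S_p}\bigr\}.$$

(T) Talagrand's comparison theorem (Talagrand, 1987; Vershynin, 2018, Section 8.6). Suppose a random vector $\xi$ has $\Pr\{|\langle v,\xi\rangle|\ge u\}\le C\exp(-cu^2)$ for all unit vectors $v$. Then $(\mathrm Eq(\xi)^p)^{1/p}\le C'(\mathrm Eq(Z)^p)^{1/p}$ for every seminorm $q$ and $p\ge1$, where $C'$ depends only on $c$ and $C$.

We also use the elementary bound

$$\Bigl\|\sum P_iQ_i\Bigr\|^2\le\Bigl\|\sum P_iP_i^{\rm t}\Bigr\|\,\Bigl\|\sum Q_i^{\rm t}Q_i\Bigr\|. \tag{A.1}$$

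*Proof of Lemma 2.* Write $H(z)=\nabla^2G(z)$, $\bar H=\mathrm EH(Z)$, $w=1+|\bar H|$ and $A=\mathrm E\nabla^3G(Z)$. We may assume $A\ne0$.

For an array $T_{abc}$, let $\rho_1(T)$ be the matrix with entries $\sum_{b,c}T_{abc}T_{a'bc}$. Define $\rho_2$ and $\rho_3$ likewise for the other two indices. Each has trace $|T|^2$. An orthogonal projection applied to one index can only decrease, in the order $\preceq$, the matrices belonging to the other two.

For $1\le i\le2\ell$, let $P_i$ project on the eigenvalues of $\rho_1(A/|A|)$ in $(2^{-i},2^{1-i}]$. Let $P_{2\ell+1}$ project on the rest, and put $\lambda_i=2^{1-i}$. Then

$$\lambda_i^{1/2}\operatorname{tr}(P_i\bar H)\le2w\quad\text{for }1\le i\le2\ell+1. \tag{A.2}$$

For $i\le2\ell$ this holds because $P_i$ has rank at most $2^i$. For the last index it holds because $\operatorname{tr}\bar H\le2^\ell$.

For $i\le j$, put

$$T=T^{ij}=\Bigl(P_i\otimes P_j\otimes\sum_{k\ge j}P_k\Bigr)A/|A|.$$

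By symmetry of $A$, we have $|A|\le6\sum_{i\le j}\langle T^{ij},A\rangle$. There are $O(\ell^2)$ terms, so (3.2) will follow from

$$\langle T,A\rangle^2\le C\ell w^2. \tag{A.3}$$

Note that $|T|\le1$ and $\|\rho_1(T)\|\le\lambda_i$, while $\|\rho_2(T)\|$ and $\|\rho_3(T)\|$ are at most $\lambda_j\le\lambda_i$.

Let $T(z)$ have entries $T(z)_{bc}=\sum_az_aT_{abc}$. Integration by parts gives $\langle T,A\rangle=\mathrm E\langle T(Z),H(Z)\rangle$. Since $H\succeq0$ and $T(z)=P_jT(z)$, Cauchy–Schwarz gives

$$\langle T,A\rangle^2\le\operatorname{tr}(P_j\bar H)\ \mathrm E\operatorname{tr}\{T(Z)H(Z)T(Z)^{\rm t}\}. \tag{A.4}$$

After two further integrations by parts, the last expectation equals

$$\langle\rho_3(T),\bar H\rangle+\sum_{a,c,a',c'}\Gamma_{aca'c'}\,\mathrm E\partial_a\partial_c\partial_{a'}\partial_{c'}G(Z), \tag{A.5}$$

where $\Gamma_{aca'c'}=\sum_bT_{abc}T_{a'bc'}$. The first term is at most $\lambda_j^{1/2}w$.

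In the second term we exchange the roles of the two pairs of derivatives. Let $Z'$ and $Z''$ be independent standard normal vectors, and put $Q_{aa'}=\sum_{c,c'}\Gamma_{aca'c'}Z'_cZ''_{c'}$. With $Z=(Z'+Z'')/\sqrt2$, the second term equals $2\mathrm E\langle Q,H(Z)\rangle$. Since $Q=P_iQP_i$, it is at most

$$2\mathrm E\bigl[\|Q\|\operatorname{tr}\{P_iH(Z)\}\bigr]. \tag{A.6}$$

Apply (K) first to $Z'$ and then to $Z''$, with $p=2\ell$. This bounds $(\mathrm E\|Q\|^p)^{1/p}$ by $Cp$ times the largest $S_p$ norm among four arrangements of $\Gamma$ as a matrix. Their operator norms are bounded as follows.

* With rows $a$ and columns $(c,a',c')$, the matrix is a product of two factors with norms $\|\rho_1(T)\|^{1/2}$ and $\|\rho_2(T)\|^{1/2}$. Its norm is at most $(\lambda_i\lambda_j)^{1/2}$. The same holds with rows $(a,c,c')$ and columns $a'$.
* With rows $(a,c)$ and columns $(a',c')$, it is positive semidefinite, with the same nonzero eigenvalues as $\rho_2(T)$. Its norm is at most $\lambda_j$. This also shows $|\Gamma|^2\le\lambda_j$.
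* With rows $(a,c')$ and columns $(c,a')$, it equals $\sum_b(I\otimes U_b^{\rm t})(U_b\otimes I)$, where $(U_b)_{ac}=T_{abc}$. By (A.1), its norm is at most $\|\sum_bU_b^{\rm t}U_b\|=\|\rho_3(T)\|\le\lambda_j$.

Each $S_p$ norm is therefore at most

$$(\lambda_i\lambda_j)^{1/2-1/p}|\Gamma|^{2/p}\le(\lambda_i\lambda_j)^{1/2}\lambda_i^{-1/p}\le2(\lambda_i\lambda_j)^{1/2}.$$

The variable $\operatorname{tr}\{P_iH(Z)\}$ lies between $0$ and $2^\ell$, so its $L^{p/(p-1)}$ norm is at most $2\{1+\operatorname{tr}(P_i\bar H)\}$. Hölder's inequality and (A.2) now bound (A.6) by $C\ell\lambda_j^{1/2}w$. The same bound holds for (A.5). Inserting it in (A.4), and using (A.2) once more, proves (A.3) and hence (3.2).

To obtain (3.3) we integrate this bound along the Brownian path, in the manner of Eldan (2013). Put $H_t=\mathrm E\{\nabla^2G(W_1)\mid W_t\}$ and $A_t=\mathrm E\{\nabla^3G(W_1)\mid W_t\}$. For $t\le\frac12$, apply (3.2) to the function $z\mapsto G(W_t+(1-t)^{1/2}z)/(1-t)$. With Itô's formula, this gives

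$$\frac{\rm d}{{\rm d}t}\mathrm E|H_t|^2=\mathrm E|A_t|^2\le C\ell^5(1+\mathrm E|H_t|^2).$$

By Grönwall's inequality, $\mathrm E|H_t|^2\le3(1+|H_0|^2)$ for $t\le c\ell^{-5}$. Finally, $\mathrm E|g_t-g_0|^2=\int_0^t\mathrm E|H_s|^2\,{\rm d}s$. ■

*Proof of Lemma 3.* We show that

$$|\mathrm E\xi^{\otimes k}|\le(C\ell^{3/2}k^{1/2})^k\quad\text{for every }k\ge1. \tag{A.7}$$

This suffices by Lemma 1(iii), because for a large enough constant in $\omega$,

$$\mathrm E\exp\{\langle\xi,\xi'\rangle/\omega^2\}=\sum_{k\ge0}\frac{|\mathrm E\xi^{\otimes k}|^2}{\omega^{2k}k!}\le2.$$

Fix $k$, assume $\mathrm E\xi^{\otimes k}\ne0$, and let $A_k=\mathrm E\xi^{\otimes k}/|\mathrm E\xi^{\otimes k}|$. We define positive semidefinite matrices $A_{k-1},\ldots,A_0$ by removing one tensor factor at a time. Write $A_j=\sum_{a,b}B_{ab}\otimes e_ae_b^{\rm t}$, so that $B_{ba}=B_{ab}^{\rm t}$, and set

$$A_{j-1}=\Bigl(\sum_{a,b}B_{ab}B_{ab}^{\rm t}\Bigr)^{1/2}=\Bigl(\sum_{a,b}B_{ab}^{\rm t}B_{ab}\Bigr)^{1/2}.$$

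All of these have $|A_j|=1$, and $A_0=1$. The matrix $B(\xi)=\sum_{a,b}\xi_{ab}B_{ab}$ is positive semidefinite, since $A_j$ and $\xi$ are. The variables $y_j=\langle A_j,\xi^{\otimes j}\rangle$ satisfy $y_j=\langle B(\xi),\xi^{\otimes(j-1)}\rangle$.

We claim that there are random variables $r_j\ge1$ with

$$B(\xi)\preceq r_jA_{j-1}+2^{-k\ell}I,\qquad(\mathrm Er_j^k)^{1/k}\le C\ell^{3/2}k^{1/2}. \tag{A.8}$$

Since $\operatorname{tr}\xi\le2^\ell$, this gives $y_j\le r_jy_{j-1}+1$, and so $y_k\le\prod_{j=1}^k(2r_j)$. As $\mathrm Ey_k=|\mathrm E\xi^{\otimes k}|$, Hölder's inequality then yields (A.7).

To prove (A.8), put $J=3k\ell$. For $1\le i\le J$, let $P_i$ project on the eigenvalues of $A_{j-1}$ in $(2^{-i},2^{1-i}]$. Put $P=\sum_iP_i$ and $P^\perp=I-P$. By (A.1) and $|\xi|\le2^\ell$,

$$\|P_iB(\xi)\|\le2^{\ell+1-i},\qquad\|P^\perp B(\xi)\|\le2^{\ell-J}.$$

Positivity therefore gives

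$$B(\xi)\preceq2PB(\xi)P+2P^\perp B(\xi)P^\perp\preceq2PB(\xi)P+2^{-k\ell}I.$$

Consider the positive semidefinite matrix $\Omega$ with blocks $\Omega_{ii'}=2^{(i+i')/2}P_iB(\xi)P_{i'}$, and let $q(\xi)=\max_i\|\Omega_{ii}\|$. By positivity and the bounds above,

$$\|\Omega_{ii'}\|\le\min\bigl\{q(\xi),\ 2^{\ell+1-|i-i'|/2}\bigr\}.$$

The norm of $\Omega$ is at most the largest row sum of these numbers, which is at most $C\ell\{1+q(\xi)\}$. Moreover,

$$PB(\xi)P\preceq\|\Omega\|\sum_i2^{-i}P_i\preceq\|\Omega\|A_{j-1}.$$

This proves the first part of (A.8), with $r_j=C\ell\{1+q(\xi)\}$.

It remains to bound the seminorm $q(\xi)=\|\sum_{a,b}\xi_{ab}N_{ab}\|$, where $N_{ab}=\sum_i2^iP_iB_{ab}P_i$. These matrices act on the range of $P$, whose dimension is at most $4^J$. Both $\sum N_{ab}N_{ab}^{\rm t}$ and $\sum N_{ab}^{\rm t}N_{ab}$ are dominated by $4P$. Condition (3.4) allows the use of (T), and (K) with $p=J\ge k$ then gives

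$$(\mathrm Eq(\xi)^k)^{1/k}\le C(\mathrm Eq(Z)^J)^{1/J}\le CJ^{1/2}.$$

This is the second part of (A.8). ■
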